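# On the Smallest LMI Size in Continuous-time and Discrete-time Linear Quadratic Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear quadratic regulator (LQR) with $n$ states and $m$ inputs has a tight semidefinite program (SDP) relaxation with one linear matrix inequality (LMI) of size $n+m$. We study how far this size can be reduced if any finite number of real LMIs and auxiliary variables is allowed. Fix a real controllable plant with $n\ge2$ and controllability index $\kappa$, and a nonzero initial covariance. Consider SDPs in which the stage cost enters only the linear objective, and which return the LQR value for every positive definite stage cost, cross terms included. In both time domains, we prove that the smallest possible LMI size lies between $n+m-\lceil\kappa/2\rceil$ and $n+m-\lfloor\kappa/2\rfloor$. The bounds coincide for even $\kappa$, and one plant with $\kappa=3$ attains both. The Kalman–Yakubovich–Popov (KYP) cone of the plant requires exactly $n+m-\lceil\kappa/2\rceil$. The upper bounds come from a hidden chordal structure. The multi-input lower bounds come from a rigidity property of families of Nyquist curves, which we derive from the Hodge index theorem.

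## I. Introduction

The LQR problem is nonconvex in the feedback gain, but it has an exact convex description in terms of state-input Gramians. Watanabe and Zheng [1] recently gave one such description for both time domains. They showed that a single SDP with one LMI of size $n+m$ is tight, even when the initial covariance is singular. Its dual constraint is the LMI of the KYP lemma [2], [3]. Large LMIs are a main obstacle for SDP solvers, so it is natural to ask whether an exact formulation can use smaller ones.

For sparse problems, chordal decomposition replaces a large LMI by several small ones [4], [5]. For scalar frequency-domain inequalities with real coefficients, descriptions by two half-size LMIs are classical [6]. In the opposite direction, Fawzi [7] showed that $3\times3$ LMIs cannot in general be replaced by $2\times2$ ones. Averkov [8] introduced the *semidefinite extension degree*, the least LMI size in any lifted description of a set, and bounded it through neighborliness; see also Saunderson [9]. These results settle the KYP cone for a single input. With several inputs, neighborliness of generic sinusoids gives only about $(n+m)/2$, because annihilating a sinusoid takes two real conditions. Lee [10] studies when control problems have LMI reformulations at all, which is a different question. To our knowledge, the smallest size was not known for LQR or for multi-input real KYP cones.

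We obtain three conclusions for real controllable plants with $n\ge2$ and controllability index $\kappa$. First, for a fixed initial covariance, the SDP of [1] is chordal in suitable coordinates, even if the plant is dense. This saves about $\kappa/2$ rows. Second, for a nonzero covariance, no formulation that is exact for all positive definite stage costs saves more than $\lceil\kappa/2\rceil$ rows (Theorem 1). For the KYP cone, this is the exact saving (Theorem 2). Finally, if one formulation must serve all initial covariances and depend affinely on them, the size $n+m$ of [1] is optimal (Proposition 1).

Section II formulates the problem, and Section III states the results. Section IV proves the two theorems, and Section V concludes. Auxiliary proofs are in the Appendix.

## II. Problem formulation

### A. Continuous-time and discrete-time LQR problems

Consider $\dot x=Ax+Bu$ in continuous time (CT) or $x_{t+1}=Ax_t+Bu_t$ in discrete time (DT), with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Let $W=\mathbb E[x_0x_0^{\mathsf T}]\succeq0$ and $N=n+m$. We write $\mathbb S^k$ for the real symmetric matrices, $\mathbb S^k_+$ for the positive semidefinite ones, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $j=\sqrt{-1}$.

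**Assumption 1.** The pair $(A,B)$ is real and controllable, and $n\ge2$.

The *controllability index* $\kappa$ is the least $k$ with $\operatorname{rank}[B\ AB\ \cdots\ A^{k-1}B]=n$. For a single input, $\kappa=n$.

Following [1], we encode both time domains in a linear operator. With $E_0=[I\ \ 0]$ and $E_1=[A\ \ B]$, define $\mathcal A:\mathbb S^N\to\mathbb S^n$ by

$$
\mathcal A(Z)=\begin{cases}E_1ZE_0^{\mathsf T}+E_0ZE_1^{\mathsf T}&\text{(CT)}\\ E_1ZE_1^{\mathsf T}-E_0ZE_0^{\mathsf T}&\text{(DT)},\end{cases}
$$

and let

$$
\mathcal Z_W=\{Z\succeq0:\ \mathcal A(Z)+W=0\}.
$$

For a stabilizing gain $K$, write $A_K=A+BK$. The closed-loop Gramian $Z_K(W)$ is the unique element of $\mathcal Z_W$ of the form $\begin{bmatrix}I\\K\end{bmatrix}X\begin{bmatrix}I\\K\end{bmatrix}^{\mathsf T}$. It is linear in $W$.

For the stage cost $w^{\mathsf T}Mw$ with $w=(x,u)$ and $M\succ0$, the LQR value is $J^\star(M,W)=\min_K\langle M,Z_K(W)\rangle$, where $K$ ranges over the stabilizing gains. By [1, Theorem 1, Proposition 1, Lemma 2],

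$$
J^\star(M,W)=\min_{Z\in\mathcal Z_W}\langle M,Z\rangle=\langle P^\star(M),W\rangle,\tag{1}
$$

where $P^\star(M)\succeq0$ is the stabilizing Riccati solution. The statement in [1] has $M=\operatorname{diag}(Q,R)$. A preliminary state feedback reduces every $M\succ0$ to that case.

The weights for which the dual SDP is feasible form the *KYP cone*

$$
\mathcal C_{\rm kyp}=\{M\in\mathbb S^N:\ M+\mathcal A^*(P)\succeq0\text{ for some }P\in\mathbb S^n\}.
$$

### B. Exact SDP formulations

A set $\mathcal F$ has a *description of block size* $d\ge1$ if

$$
\mathcal F=\{\pi(\xi):\ L_1(\xi)\succeq0,\dots,L_r(\xi)\succeq0\},\tag{2}
$$

where $\pi$ is affine and each $L_k$ is an affine real symmetric matrix of size at most $d$. The number $r$ and the dimension of $\xi$ are finite but unrestricted. Linear equations count as pairs of LMIs of size one. The least such $d$ is denoted by $\operatorname{sxdeg}\mathcal F$ [8].

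We call $\mathcal F\subset\mathbb S^N$ of the form (2) an *exact formulation for $W$* if

$$
\inf_{Z\in\mathcal F}\langle M,Z\rangle=J^\star(M,W)\qquad\text{for all }M\succ0.\tag{3}
$$

The data in (2) may depend on $(A,B,W)$ in any way, but not on $M$. We do not require $\mathcal F=\mathcal Z_W$, closedness, or attainment.

### C. Problem statement

Let $\sigma(W)$ be the least block size of an exact formulation for $W$. By (1), $\sigma(W)\le n+m$.

**Problem 1.** Under Assumption 1, determine how far $\sigma(W)$ and $\operatorname{sxdeg}\mathcal C_{\rm kyp}$ lie below $n+m$ in the two time domains.

## III. The smallest block size in LQR

### A. Main results

**Theorem 1 (Block size of LQR).** *Suppose Assumption 1 holds and $W\in\mathbb S^n_+\setminus\{0\}$. In both time domains,*

$$
n+m-\lceil\kappa/2\rceil\ \le\ \sigma(W)\ \le\ n+m-\lfloor\kappa/2\rfloor .
$$

*The upper bound is achieved by linear equations and at most $\lceil\kappa/2\rceil+1$ LMIs. The lower bound is an equality if $\kappa$ is even or $\kappa=1$.*

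**Theorem 2 (Block size of the KYP cone).** *Suppose Assumption 1 holds. In both time domains,*

$$
\operatorname{sxdeg}\mathcal C_{\rm kyp}=n+m-\lceil\kappa/2\rceil .
$$

Thus a single-input LMI can be halved, but with several inputs only one longest integrator chain contributes to the saving. For instance, $m$ decoupled chains of even length $\kappa$ require blocks of size $m(\kappa+1)-\kappa/2$.

The one-unit gap in Theorem 1 cannot be closed by a formula that ignores $W$.

**Example 1.** Consider $\dddot y=u_1$ with $x=(y,\dot y,\ddot y)$ and a second input $u_2$ that enters only the cost. Here $(n,m,\kappa)=(3,2,3)$. For $W=x_0x_0^{\mathsf T}$, we have $\sigma(W)=3$ if $x_0=(1,0,0)$ and $\sigma(W)=4$ if $x_0=(0,1,0)$. See Appendix E. □

The lower bounds are proved as follows. A description of block size $d$ expresses $|v^{\mathsf T}p(j\omega)|^2$, for polynomial vectors $p$, through finitely many maps $p\mapsto g_i(p)\in\mathbb R^d$. The level sets of these maps have dimension at least $N-d$. Each level set that contributes gives a family of Nyquist curves that can move in only one direction at each frequency. Near the transfer function $s^\kappa$, all such families of dimension greater than $\lceil\kappa/2\rceil$ turn out to move in nearly the same direction. They therefore cannot account for both the real and the imaginary part of $v^{\mathsf T}p(j\omega)$.

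### B. Two variants of the problem

The constraints of [1] are jointly affine in $(Z,W)$. Among formulations with this property, their size is optimal.

**Proposition 1.** *Suppose Assumption 1 holds. Let $\mathcal G\subset\mathbb S^N\times\mathbb S^n$ be of the form (2), and suppose that $\{Z:(Z,W)\in\mathcal G\}$ is an exact formulation for every $W\succ0$. Then $\operatorname{sxdeg}\mathcal G\ge n+m$.*

Large blocks remain necessary when there are no cross terms and only the state weight varies.

**Proposition 2.** *Suppose Assumption 1 holds, $n-\operatorname{rank}B\ge2$, and $W\succ0$ and $R\succ0$ are fixed. Let $\mathcal F\subset\mathbb S^n\times\mathbb R$ be of the form (2), with*

$$
\inf_{(X,\rho)\in\mathcal F}\ \langle Q,X\rangle+\rho=J^\star(\operatorname{diag}(Q,R),W)\qquad\text{for all }Q\succ0 .
$$

*Then $\operatorname{sxdeg}\mathcal F\ge n-\lfloor\kappa/2\rfloor\ge n/2$.*

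Second-order cone programs have descriptions of block size two [8, Proposition 7]. Hence, under these hypotheses, none is exact when $n\ge5$. Both propositions hold in both time domains and are proved in Appendices C and D.

## IV. Proof of the bounds via families of Nyquist curves

We use the following standard facts [11], [12], where *Nash* means analytic and semialgebraic.

- A semialgebraic map on an open set is Nash on a dense open subset.
- A semialgebraic set has nowhere dense boundary.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A connected Nash manifold has an irreducible Zariski closure of the same dimension.

### A. A common normal form

By Brunovský's theorem [13], a state feedback and changes of coordinates turn the plant into $m$ chains of integrators (CT) or delays (DT). Their lengths are $\kappa=\kappa_1\ge\dots\ge\kappa_m\ge0$, with sum $n$. A chain of length zero is a redundant input. The coordinates of $w$ become $y_i^{(a)}$, $0\le a\le\kappa_i$, and those with $a<\kappa_i$ form the state.

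Identify the linear forms in $w$ with vectors of binary forms of degrees $\kappa_i$, through $y_i^{(a)}\leftrightarrow s^at^{\kappa_i-a}\mathbf e_i$. Identify the linear forms in $x$ likewise, with degrees $\kappa_i-1$. Viewing symmetric matrices as bilinear forms, we have

$$
\mathcal A(Z)(\alpha,\beta)=\begin{cases}Z(s\alpha,t\beta)+Z(t\alpha,s\beta)&\text{(CT)}\\ Z(s\alpha,s\beta)-Z(t\alpha,t\beta)&\text{(DT)}.\end{cases}
$$

With $s'=(s-t)/\sqrt2$ and $t'=(s+t)/\sqrt2$, the DT expression equals $Z(s'\alpha,t'\beta)+Z(t'\alpha,s'\beta)$. Thus, in the monomial bases of $(s',t')$, the DT operator is the CT operator. This is the classical Cayley transform.

All these changes act on $Z$, $M$ and $W$ by congruences. By (1), they preserve exactness and block size. **Except in Appendix D, we therefore assume that the plant consists of CT integrator chains.**

Set $t=1$. Let $\mathcal P$ be the $N$-dimensional space of real polynomial vectors $p=(p_1,\dots,p_m)^{\mathsf T}$ with $\deg p_i\le\kappa_i$, and let $\ell_p\in\mathbb R^N$ be the coefficient vector of $p$. For $\lambda\in\mathbb C$ and $v\in\mathbb C^m$, let $z(\lambda,v)=(x,u)$ have coordinates $y_i^{(a)}=\lambda^av_i$. Then $Ax+Bu=\lambda x$.

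The *sinusoidal Gramian* $Z_{\omega,v}=\operatorname{Re}(zz^{\mathsf H})$, with $z=z(j\omega,v)$ and $\omega\in\mathbb R$, satisfies

$$
\mathcal A(Z_{\omega,v})=0,\qquad \ell_p^{\mathsf T}Z_{\omega,v}\ell_p=|v^{\mathsf T}p(j\omega)|^2.\tag{4}
$$

### B. A hidden chordal structure

Index the first chain by $0,\dots,\kappa$. On this chain, $\mathcal A(Z)+W=0$ reads $Z_{a+1,b}+Z_{a,b+1}=-W_{ab}$. For $a<b$ with $b-a$ odd, an alternating sum and the symmetry of $Z$ give

$$
2Z_{ab}=-\sum_{k=0}^{b-a-1}(-1)^kW_{a+k,\,b-1-k}.\tag{5}
$$

Hence the block of $Z$ that couples the $\lfloor\kappa/2\rfloor+1$ even indices with the $\lceil\kappa/2\rceil$ odd indices is a constant matrix $\Theta_W$.

**Lemma 1.** *Let $W\succeq0$ and $b=\max\{\lfloor\kappa/2\rfloor,\operatorname{rank}\Theta_W\}$. Then $\mathcal Z_W$ has a description by linear equations and $\kappa+1-b$ LMIs of size $N-\kappa+b$.*

*Proof.* Order the coordinates as even indices, odd indices, and then the other chains. Change bases within the first two groups so that $\Theta_W$ has an identity matrix in its lower-left corner and zeros elsewhere. The leading block of size $\kappa+1$ of every feasible $Z$ now vanishes at distance more than $b$ from the diagonal.

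This pattern is chordal, with maximal cliques

$$
\{i,\dots,i+b\}\cup\{\kappa+2,\dots,N\},\qquad i=1,\dots,\kappa+1-b .
$$

A matrix with a chordal pattern is positive semidefinite if and only if it is a sum of positive semidefinite matrices supported on the maximal cliques [4]. ∎

### C. Proofs of Theorems 1 and 2

Write $\mathcal F^*=\{M:\langle M,Z\rangle\ge0\text{ for all }Z\in\mathcal F\}$. Then $\mathcal F^{**}$ is the closed conic hull of $\mathcal F$.

The next lemma is the factorization theorem of Gouveia, Parrilo and Thomas [14], with semialgebraic choices. The use of such regularity to obstruct lifts goes back to Scheiderer [15] and Fawzi [16], and a closely related criterion for block size appears in [17].

**Lemma 2.**

1. *If a nonempty set $\mathcal F$ has a description of block size $d$, so does $\mathcal F^*$.*
2. *If a cone $\mathcal C$ has a description of block size $d$, there are finitely many semialgebraic maps $f_i:\mathcal C^*\to\mathbb R^d$ and $g_i:\mathcal C\to\mathbb R^d$ such that $\langle Z,M\rangle=\sum_i\big(f_i(Z)^{\mathsf T}g_i(M)\big)^2$ on $\mathcal C^*\times\mathcal C$.*

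**Lemma 3.** *Let $\mathcal F$ be an exact formulation for $W\in\mathbb S^n_+\setminus\{0\}$. Then:*

1. $\mathcal F\subset\mathbb S^N_+$;
2. *$Z_K(W)$ lies in the closure $\overline{\mathcal F}$ for every stabilizing $K$;*
3. *$Z_{\omega,v}\in\mathcal F^{**}$ for all $\omega$ and $v$.*

These lemmas are proved in Appendices A and B. The main work lies in the following statement.

**Proposition 3.** *Let $\mathcal C\supset\mathbb S^N_+$ be a convex cone with $Z_{\omega,v}\in\mathcal C^*$ for all $\omega$ and $v$. Then every description of $\mathcal C$ has block size at least $N-\lceil\kappa/2\rceil$.*

*Proof of Theorem 1.* If $\mathcal F$ is exact, Lemma 3 shows that Proposition 3 applies to $\mathcal C=\mathcal F^*$. Lemma 2 then gives the lower bound.

Since $\operatorname{rank}\Theta_W\le\lceil\kappa/2\rceil$, Lemma 1 and (1) give the upper bound and the number of LMIs. The two bounds agree for even $\kappa$.

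Let $\kappa=1$, so that $\dot x=(u_1,\dots,u_n)$. Write $W=\sum_kW_k$ with $W_k=x_kx_k^{\mathsf T}$. As $n\ge2$, for each $k$ we can apply the same change of basis to $x$ and $(u_1,\dots,u_n)$ so that the first entry of $x_k$ vanishes. Then $\Theta_{W_k}=0$, and Lemma 1 describes $\mathcal Z_{W_k}$ with block size $N-1$. The Minkowski sum of these sets is exact for $W$, because $J^\star$ is linear in $W$. ∎

*Proof of Theorem 2.* By (4), Proposition 3 applies to $\mathcal C_{\rm kyp}$, which gives the lower bound.

Also by (4), the matrices $Z_{\omega,v}$ have no common kernel. Hence $\mathcal Z_0$ contains a positive definite matrix, and SDP duality gives $\mathcal C_{\rm kyp}=\mathcal Z_0^*$. Lemma 1 with $W=0$ and Lemma 2 give the upper bound. ∎

### D. Proof of Proposition 3

We need two lemmas. The first is essentially Averkov's bound for univariate polynomials [8], and we include a short proof.

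**Lemma 4.** *Suppose $(\tau-\tau_0)^{2k}=\sum_i(f_i(\tau)^{\mathsf T}g_i(\tau_0))^2$ for all $\tau,\tau_0$ in an open interval. Suppose the sum is finite, $f_i$ and $g_i$ take values in $\mathbb R^d$, and the $f_i$ are semialgebraic. Then $d\ge k+1$.*

*Proof.* Pass to a subinterval where all $f_i$ are analytic. For each $i$, take a basis of the span of the components of $f_i$. Choose $\tau_0$ where the Wronskians of all these bases are nonzero. A nonzero function in any of the spans then vanishes at $\tau_0$ to order at most $d-1$. Each $f_i(\cdot)^{\mathsf T}g_i(\tau_0)$ vanishes there to order at least $k$, and at least one is not identically zero. ∎

For the second lemma, let $\mathcal Q$ be the set of pairs $q=(q_1,q_2)^{\mathsf T}$ of coprime real polynomials whose larger degree is $\kappa$. It is open in the space of pairs of degree at most $\kappa$. Write

$$
[h,q]=h_1q_2-h_2q_1,\qquad a^\sim(s)=a(-s).
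$$

The derivative of $r_q=q_1/q_2$ in the direction $h$ is $[h,q]/q_2^2$.

We call a connected Nash submanifold $\Lambda\subset\mathcal Q$ a *flat family* if, at every $q\in\Lambda$:

- **(F1)** the map $h\mapsto[h,q]$ is injective on the tangent space $T_q\Lambda$;
- **(F2)** for each $\omega\in\mathbb R$, the set $\{[h,q](j\omega):h\in T_q\Lambda\}\subset\mathbb C$ has real dimension at most one.

Thus the point $r_q(j\omega)$ of the Nyquist curve can move in only one direction. By (F2), the rational function

$$
\psi_{\Lambda,q}=[h,q]^\sim/[h,q]
$$

does not depend on $h\in T_q\Lambda\setminus\{0\}$.

**Lemma 5 (Rigidity).** *Let $\Lambda_\nu$ be flat families of dimension greater than $\lceil\kappa/2\rceil$, and let $q_\nu\in\Lambda_\nu$ converge to $(s^\kappa,1)^{\mathsf T}$. Then there is a subsequence along which $\psi_{\Lambda_\nu,q_\nu}(j\omega)\to(-1)^\kappa$ for all but finitely many $\omega\in\mathbb R$.*

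We prove Lemma 5 in Section IV-E and now deduce Proposition 3.

Suppose $\mathcal C$ has a description of block size $d$. Lemma 2 and (4) give semialgebraic maps with values in $\mathbb R^d$ such that

$$
|v^{\mathsf T}p(j\omega)|^2=\sum_i\big(f_i(\omega,v)^{\mathsf T}g_i(p)\big)^2\tag{6}
$$

for all $\omega\in\mathbb R$, $v\in\mathbb C^m$ and $p\in\mathcal P$.

If $m=1$, take $v=1$, $\omega=\sqrt\tau$ and $p=(s^2+\tau_0)^{\lfloor\kappa/2\rfloor}$. Lemma 4 gives $d\ge\lfloor\kappa/2\rfloor+1=N-\lceil\kappa/2\rceil$.

Now let $m\ge2$, and suppose for a contradiction that $N-d>\lceil\kappa/2\rceil$. Replacing $g_i(p)$ by $\|p\|g_i(p/\|p\|)$, we may assume that each $g_i$ is positively homogeneous of degree one.

**Step 1: Flat subspaces.** Write $h\wedge p=hp^{\mathsf T}-ph^{\mathsf T}$, a skew-symmetric polynomial matrix. Call a subspace $T\subset\mathcal P$ *flat at $p$* if $\{(h\wedge p)(j\omega):h\in T\}$ has real dimension at most one for every $\omega$.

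For a complex matrix $S=-S^{\mathsf T}$, define the real-linear map

$$
\varphi_{\omega,S}:\mathcal P\to\mathbb C,\qquad\varphi_{\omega,S}(h)=h(j\omega)^{\mathsf T}Sp(j\omega).
$$

As $S$ varies, these are all the complex-linear functions of $(h\wedge p)(j\omega)$. Any two $\mathbb R$-independent vectors in a complex space have $\mathbb R$-independent images under some complex-linear functional. Hence, if $T$ is not flat at $p$, then $\varphi_{\omega,S}(T)=\mathbb C$ for some $(\omega,S)$. This is witnessed by the nonvanishing of a real polynomial in $(\omega,\operatorname{Re}S,\operatorname{Im}S)$, so

$$
T\text{ not flat at }p\ \Longrightarrow\ \varphi_{\omega,S}(T)=\mathbb C\text{ for a dense open set of }(\omega,S).\tag{7}
$$

If $p_2\ne0$, then $\mathcal P$ itself is not flat at $p$, as $h=\mathbf e_1$ and $h=s\mathbf e_1$ show.

Let $T_i(p)=\ker\mathrm dg_i(p)$. There is a dense open set $\Omega\subset\mathcal P\setminus\{0\}$ on which each $g_i$ is Nash and the following are locally constant: the rank of $\mathrm dg_i(p)$, whether $g_i(p)=0$, and whether $T_i(p)$ is flat at $p$.

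Choose $p_\nu\in\Omega$ converging to $(s^\kappa,1,0,\dots,0)^{\mathsf T}$. We may assume that the first two components of $p_\nu$ are coprime and that the first has degree $\kappa$. After passing to a subsequence, the set

$$
I=\{i:\ T_i(p_\nu)\text{ is flat at }p_\nu\}
$$

does not depend on $\nu$.

**Step 2: Level sets give flat families.** Fix $\nu$ and $i\in I$, and write $p=p_\nu$. We have $g_i(p)\ne0$, since otherwise $g_i$ would vanish near $p$ and $T_i(p)=\mathcal P$. Euler's identity $\mathrm dg_i(p)p=g_i(p)$ then gives $p\notin T_i(p)$.

If $h\wedge p=0$, then $h$ is a rational multiple of $p$. Coprimality makes the multiplier a polynomial, and $\deg h_1\le\kappa$ makes it a constant. Thus $h\mapsto h\wedge p$ is injective on $T_i(p)$.

Pick a nonzero $h_{i,\nu}\in T_i(p)$ for each $i\in I$. For a real $2\times m$ matrix $\Pi$ with rows $\pi_1^{\mathsf T},\pi_2^{\mathsf T}$, we have $[\Pi h,\Pi p]=\pi_1^{\mathsf T}(h\wedge p)\pi_2$. We can therefore choose $\Pi_\nu\to[I_2\ \ 0]$ such that $q_\nu=\Pi_\nu p_\nu\in\mathcal Q$ and

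$$
a_{i,\nu}:=[\Pi_\nu h_{i,\nu},\Pi_\nu p_\nu]\ne0\qquad(i\in I).
$$

Let $h\in T_i(p)$ be nonzero. For all but finitely many $\omega$, flatness makes $(h\wedge p)(j\omega)$ a nonzero real multiple of $(h_{i,\nu}\wedge p)(j\omega)$. Hence $h\mapsto[\Pi_\nu h,\Pi_\nu p]$ is injective on $T_i(p)$, and this persists near $p$.

Near $p$, the level set of $g_i$ is a Nash manifold with tangent spaces $T_i$ and dimension at least $N-d$. By the injectivity just shown, $\Pi_\nu$ embeds a small piece of it into $\mathcal Q$. The image $\Lambda_{i,\nu}$ satisfies (F1), and it satisfies (F2) because $T_i$ stays flat near $p$. So $\Lambda_{i,\nu}$ is a flat family through $q_\nu$ of dimension greater than $\lceil\kappa/2\rceil$.

**Step 3: Alignment.** Apply Lemma 5 successively to each $i\in I$. Choose $\omega$ outside the resulting finite exceptional sets and such that all $a_{i,\nu}(j\omega)\ne0$. This excludes only countably many values.

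The numbers $w_{i,\nu}=j^{-\kappa}a_{i,\nu}(j\omega)$ satisfy

$$
\overline{w_{i,\nu}}/w_{i,\nu}=(-1)^\kappa\,\psi_{\Lambda_{i,\nu},q_\nu}(j\omega)\to1 .
$$

Fix a large $\nu$, and put $p=p_\nu$ and $S=j^{-\kappa}\Pi_\nu^{\mathsf T}\begin{bmatrix}0&1\\-1&0\end{bmatrix}\Pi_\nu$. Then $w_i:=\varphi_{\omega,S}(h_{i,\nu})=w_{i,\nu}$, so

$$
|\operatorname{Im}w_i|<|\operatorname{Re}w_i|\qquad(i\in I).\tag{8}
$$

These inequalities survive a small perturbation of $(\omega,S)$. By (7), we may thus also assume that $\varphi=\varphi_{\omega,S}$ maps $\mathcal P$, and each $T_i(p)$ with $i\notin I$, onto $\mathbb C$.

**Step 4: Contradiction.** Let $v=Sp(j\omega)$. Then $v^{\mathsf T}p(j\omega)=0$, so every term of (6) vanishes at $p$. Evaluate (6) at $p+\tau h$, divide by $\tau^2$, and let $\tau\to0$. This gives

$$
|\varphi(h)|^2=\sum_i\big(f_i(\omega,v)^{\mathsf T}\mathrm dg_i(p)h\big)^2\qquad(h\in\mathcal P).
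$$

Each linear form on the right vanishes on $\ker\varphi$. It therefore equals $\mu_i\circ\varphi$ for a real-linear $\mu_i:\mathbb C\to\mathbb R$, and

$$
\sum_i\mu_i(1)^2=\sum_i\mu_i(j)^2=1.\tag{9}
$$

Moreover, $\mu_i$ vanishes on $\varphi(T_i(p))$. Hence $\mu_i=0$ for $i\notin I$. For $i\in I$, we have $\mu_i(1)\operatorname{Re}w_i+\mu_i(j)\operatorname{Im}w_i=0$. By (8), either $\mu_i=0$ or $|\mu_i(1)|<|\mu_i(j)|$. This contradicts (9) and proves Proposition 3. ∎

### E. Proof of Lemma 5

We use the following classical facts about complex varieties [18].

- A projective surface has a smooth projective resolution.
- A rational map from a smooth variety to a projective variety is regular outside a set of codimension at least two.
- The self-intersection of a smooth curve on a smooth projective surface is the degree of its normal bundle.
- If divisors on such a surface satisfy $H^2=0$ and $L\cdot H=0$, and $H$ is not numerically trivial, then $L^2\le0$. This follows from the Hodge index theorem [18, Theorem V.1.9].

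Our use of the last fact follows the usual proof of the Castelnuovo–Severi inequality.

In Steps 1–3, $\Lambda$ is one flat family of dimension $c\ge\lceil\kappa/2\rceil+1$.

**Step 1: The family sweeps out a surface.** Let $V$ be the complex Zariski closure of $\Lambda$. It is irreducible of dimension $c$. Consider

$$
\Phi:V\times\mathbb P^1\dashrightarrow(\mathbb P^1)^3,\qquad\Phi(q,s)=\big(s,\ r_q(s),\ r_q(-s)\big).
$$

For $q\in\Lambda$ and $h,h'\in T_q\Lambda$, the polynomial $[h,q][h',q]^\sim-[h,q]^\sim[h',q]$ vanishes on the imaginary axis by (F2), and hence identically. Together with (F1), this shows that $\mathrm d\Phi$ has rank two on a Zariski dense set. The closure $\Sigma$ of the image is therefore an irreducible surface.

This surface is invariant under $(s,\zeta,\zeta')\mapsto(-s,\zeta',\zeta)$. So it is defined by an irreducible polynomial of tridegree $(\delta,e,e)$. By (F1), its projection to the first two factors is dominant, so $e\ge1$.

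**Step 2: We have $e=1$.** Let $\widetilde\Sigma\to\Sigma$ be a smooth projective resolution. If $\delta=0$, then $\Sigma=\mathbb P^1\times\Gamma$ for an irreducible curve $\Gamma$. In that case we take $\widetilde\Sigma=\mathbb P^1\times\widetilde\Gamma$, where $\widetilde\Gamma$ is the normalization. Let $\Sigma_0\subset\Sigma$ be a dense open set over which the resolution is an isomorphism.

The lift $\widetilde\Phi$ of $\Phi$ to $\widetilde\Sigma$ has an indeterminacy locus of dimension at most $c-1$ over the smooth part of $V$. This locus does not dominate $V$. Since $\Lambda$ is Zariski dense, we can fix $q\in\Lambda$ such that:

- $V$ is smooth at $q$;
- $\widetilde\Phi$ is regular near $\{q\}\times\mathbb P^1$;
- $\Phi(q,s)\in\Sigma_0$ for all but finitely many $s$.

The curve $C=\widetilde\Phi(q,\mathbb P^1)$ is a section of the first projection, so it is smooth. Let $H_0,H_1,H_2$ be the pullbacks of a point under the three projections. Then

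$$
H_k^2=0,\quad H_0H_1=H_0H_2=e,\quad H_1H_2=\delta,\quad CH_0=1,\quad CH_1=CH_2=\kappa .
$$

Differentiating $\widetilde\Phi$ in a direction $h\in T_q\Lambda$ gives a regular section $\eta_h$ of the normal bundle of $C$. This derivative has zero $s$-component, whereas the tangent to $C$ does not. Hence, outside a finite set of $s$ that is independent of $h$,

$$
\eta_h(s)=0\iff[h,q](s)=[h,q](-s)=0 .
$$

In particular, $\eta_h\ne0$ for $h\ne0$, by (F1).

Choose distinct $\omega_1,\dots,\omega_{c-1}>0$ with $\pm j\omega_k$ outside that finite set. By (F2), each equation $[h,q](j\omega_k)=0$ imposes at most one real condition on $h$. So some $h\ne0$ satisfies all of them, and $\eta_h$ vanishes at every $\pm j\omega_k$. Thus

$$
C^2\ge2(c-1)\ge\kappa .\tag{10}
$$

The divisor $L=H_1+H_2-2eC$ satisfies $LH_0=0$. The Hodge index theorem gives $L^2=2\delta-8e\kappa+4e^2C^2\le0$, that is,

$$
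0\le\delta\le2e\,(2\kappa-eC^2).
$$

If $e\ge2$, this and (10) force $e=2$, $\delta=0$ and $C^2=\kappa$. Then $\Gamma$ is irreducible of bidegree $(2,2)$, so it meets the diagonal in finitely many points. For $q'$ near $q$, the point $\Phi(q',0)=(0,r_{q'}(0),r_{q'}(0))$ therefore lies in a finite set. The normalization is a finite map, so $\widetilde\Phi(q',0)$ is locally constant. Hence $\eta_h$ also vanishes at $s=0$, which gives $C^2\ge2c-1>\kappa$. This contradiction shows that $e=1$.

**Step 3: A degree bound.** We now homogenize, so that $q$ and $h$ are pairs of binary forms of degree $\kappa$ in $(s,t)$, and $a^\sim(s,t)=a(-s,t)$.

Since $e=1$, the equation of $\Sigma$ is $[G\zeta,\zeta']=0$ in homogeneous coordinates $\zeta,\zeta'\in\mathbb C^2$. Here $G$ is a $2\times2$ matrix of complex binary forms of degree $\delta$. By irreducibility, its entries have no common factor and $\det G\ne0$.

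For $q\in\Lambda$, coprimality gives $Gq=\chi_qq^\sim$ for a nonzero form $\chi_q$ of degree $\delta$. It follows that $G^\sim Gq=\chi_q\chi_q^\sim q$. By (F1), $\Lambda$ contains infinitely many vectors that are pairwise nonproportional over $\mathbb C(s,t)$. So $G^\sim G$ is a scalar matrix, and $\chi_q\chi_q^\sim$ does not depend on $q$. This leaves finitely many choices for $\chi_q$. By continuity and connectedness, $\chi_q=\chi$ is constant on $\Lambda$.

We now have $G^\sim=(\chi\chi^\sim/\det G)\operatorname{adj}G$. Neither $G^\sim$ nor $\operatorname{adj}G$ has a factor common to all entries, so $\varepsilon=\chi\chi^\sim/\det G$ is a constant. Applying $\sim$ twice gives $\varepsilon=\pm1$.

Differentiating $Gq=\chi q^\sim$ along $h\in T_q\Lambda$ gives the $2\times2$ matrix identity

$$
G\begin{pmatrix}h&q\end{pmatrix}=\chi\begin{pmatrix}h^\sim&q^\sim\end{pmatrix}.\tag{11}
$$

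Taking determinants and collecting the identities so far, we obtain

$$
Gq=\chi q^\sim,\qquad G^\sim=\varepsilon\operatorname{adj}G,\qquad\psi_{\Lambda,q}=\det G/\chi^2=\varepsilon\chi^\sim/\chi.\tag{12}
$$

Multiply (11) on the right by the adjugate of $\begin{pmatrix}h&q\end{pmatrix}$. This shows that $\chi$ divides every entry of $[h,q]G$, and hence divides $[h,q]$. By (12), the form $b_h=[h,q]/\chi$, of degree $2\kappa-\delta$, satisfies $b_h^\sim=\varepsilon b_h$.

The forms $[h,q]$ are real, so by (F1) the $b_h$ span a complex space of dimension $c$. They contain only even powers of $s$ if $\varepsilon=1$, and only odd powers if $\varepsilon=-1$. Thus $2\kappa-\delta\ge2c-2$ in the first case, and $2\kappa-\delta\ge2c-1$ in the second. Since $2c-2\ge2\lceil\kappa/2\rceil$,

$$
\delta\le\kappa,\quad\text{with equality only if $\kappa$ is even and }\varepsilon=1.\tag{13}
$$

**Step 4: Passing to the limit.** Apply Step 3 to each $\Lambda_\nu$, and scale the pair $(G_\nu,\chi_\nu)$ to have norm one. Along a subsequence, $\delta$ and $\varepsilon$ are fixed and $(G_\nu,\chi_\nu)\to(G_0,\chi_0)\ne0$.

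Let $\Xi=\operatorname{diag}((-1)^\kappa,1)$. By (12),

$$
(G_0-\chi_0\Xi)\begin{pmatrix}s^\kappa\\t^\kappa\end{pmatrix}=0 .
$$

So each row of $G_0-\chi_0\Xi$ is a polynomial multiple of $(t^\kappa,-s^\kappa)$. If $\delta<\kappa$, both rows vanish.

If $\delta=\kappa$, the two multipliers are constants, and (13) says that $\kappa$ is even and $\varepsilon=1$. The off-diagonal entries of $G_0$ are then constant multiples of $s^\kappa$ and $t^\kappa$, so they are even in $s$. But $G_0^\sim=\operatorname{adj}G_0$ says that they are odd in $s$. Both multipliers therefore vanish.

In all cases $G_0=\chi_0\Xi$, and so $\chi_0\ne0$. Whenever $\chi_0(j\omega,1)\ne0$, (12) gives

$$
\psi_{\Lambda_\nu,q_\nu}(j\omega)\to\det\Xi=(-1)^\kappa .\qquad∎
$$

## V. Conclusion

For real controllable plants with at least two states, the KYP cone needs real LMIs of size exactly $n+m-\lceil\kappa/2\rceil$. For a fixed nonzero covariance, an SDP that is exact for all positive definite LQR stage costs needs the same size, or possibly one more when $\kappa\ge3$ is odd. We have not classified which covariances need the extra row. The size $n+m$ of [1] is optimal when the formulation must be jointly affine in the covariance. These results concern exact formulations and their block size. They make no claim about approximation, conditioning or running time.

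## References

[1] Y. Watanabe and Y. Zheng, "On the strong duality in continuous-time and discrete-time linear quadratic regulators," arXiv preprint, June 2026.

[2] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Systems & Control Letters*, vol. 28, 1996.

[3] S. You, A. Gattami, and J. C. Doyle, "Primal robustness and semidefinite cones," arXiv:1503.07561.

[4] J. Agler, J. W. Helton, S. McCullough, and L. Rodman, "Positive semidefinite matrices with a given sparsity pattern," *Linear Algebra Appl.*, vol. 107, 1988.

[5] Y. Zheng, G. Fantuzzi, and A. Papachristodoulou, "Chordal and factor-width decompositions for scalable semidefinite and polynomial optimization," arXiv:2107.02379.

[6] T. Roh and L. Vandenberghe, "Discrete transforms, semidefinite programming, and sum-of-squares representations of nonnegative polynomials," *SIAM J. Optim.*, vol. 16, 2006.

[7] H. Fawzi, "On representing the positive semidefinite cone using the second-order cone," *Math. Program.*, vol. 175, 2019.

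[8] G. Averkov, "Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization," *SIAM J. Appl. Algebra Geom.*, vol. 3, 2019. Numbering as in arXiv:1806.08656.

[9] J. Saunderson, "Limitations on the expressive power of convex cones without long chains of faces," arXiv:1902.06401.

[10] D. Lee, "When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification," arXiv:2612.42821.

[11] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[12] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[13] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, 1970.

[14] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, 2013.

[15] C. Scheiderer, "Spectrahedral shadows," *SIAM J. Appl. Algebra Geom.*, vol. 2, 2018.

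[16] H. Fawzi, "The set of separable states has no finite semidefinite representation except in dimension $3\times2$," *Commun. Math. Phys.*, vol. 386, 2021.

[17] C. Scheiderer, "Second-order cone representation for convex sets in the plane," *SIAM J. Appl. Algebra Geom.*, vol. 5, 2021.

[18] R. Hartshorne, *Algebraic Geometry*. Springer, 1977.

## Appendix

### A. Proof of Lemma 2

In (2), restrict $\xi$ to the affine hull of the feasible set, and take a relative interior point $\xi_0$. On this affine hull, $\ker L_k(\xi_0)\subset\ker L_k(\xi)$. Compressing each $L_k$ to the range of $L_k(\xi_0)$ therefore makes the description strictly feasible without increasing its block size.

Add the scalar block $L_0=1$. By SDP duality, $U\in\mathcal F^*$ if and only if there are $Y_k\succeq0$ with

$$
\langle U,\pi(\xi)\rangle=\sum_{k\ge0}\langle Y_k,L_k(\xi)\rangle\qquad\text{identically in }\xi .
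$$

This identity is a system of linear equations in $(U,Y_k)$, which proves the first statement.

For the second, take $\mathcal F=\mathcal C$. Select $Y_k$ semialgebraically as functions of $Z\in\mathcal C^*$, and select a feasible preimage $\xi$ semialgebraically as a function of $M\in\mathcal C$. Now $\langle Y_k,L_k\rangle=\|Y_k^{1/2}L_k^{1/2}\|_F^2$ is the sum of the squared inner products between the columns of $Y_k^{1/2}$ and those of $L_k^{1/2}$. Padding these columns with zeros gives the maps $f_i$ and $g_i$. ∎

### B. Proof of Lemma 3

**Statement 1.** By (3), $\langle M,Z\rangle\ge0$ for all $M\succ0$ and $Z\in\mathcal F$.

**Statement 2.** Let $P$ solve $A_K^{\mathsf T}P+PA_K=-I$. The form $-\mathcal A^*(P)$ is positive definite on the graph of $K$. Hence

$$
M=\tau\,[-K\ \ I]^{\mathsf T}[-K\ \ I]-\mathcal A^*(P)\succ0
$$

for large $\tau$. On $\mathcal Z_W$ we have $\langle M,Z\rangle\ge\langle P,W\rangle$, with equality at $Z_K(W)$.

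By (1) and (3), the concave function

$$
M'\mapsto\inf_{Z\in\mathcal F}\langle M',Z\rangle-\langle M',Z_K(W)\rangle
$$

has a local maximum of zero at $M$. It is therefore nonpositive everywhere. So no hyperplane strictly separates $Z_K(W)$ from $\overline{\mathcal F}$.

**Statement 3.** Write $z(j\omega,v)=(x,u)$. Since $n\ge2$, the pairs $(\omega,v)$ with $\omega\ne0$ and $\operatorname{Re}x,\operatorname{Im}x$ independent are dense. It suffices to treat these.

Choose a real $K$ with $Kx=u$. The plane spanned by $\operatorname{Re}x$ and $\operatorname{Im}x$ is $A_K$-invariant, with eigenvalues $\pm j\omega$. The quotient system is controllable, so we may choose $K$ with all other eigenvalues in the open left half-plane. Let $\eta$ be a left eigenvector, $\eta^{\mathsf H}A_K=j\omega\eta^{\mathsf H}$.

We first arrange that $\eta^{\mathsf H}W\eta>0$. Take a nonzero real $x_0$ in the range of $W$. Use coordinates with $A_K=\operatorname{diag}(A_c,A_s)$, where $A_c$ acts on the invariant plane, and partition $B$, $\eta$ and $x_0$ accordingly. If $x_{0,c}\ne0$, then $\eta^{\mathsf H}x_0\ne0$ because $x_0$ is real.

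Otherwise, replace $K$ by $K+\epsilon[0\ \ \Delta]$. For small $\epsilon$ this preserves the properties above. The new left eigenvector satisfies

$$
\eta^{\mathsf H}x_0=\epsilon\,\eta_c^{\mathsf H}B_c\Delta\,(j\omega I-A_s-\epsilon B_s\Delta)^{-1}x_{0,s}.
$$

Controllability gives $\eta_c^{\mathsf H}B_c\ne0$, and we have $x_{0,s}\ne0$. So this expression is nonzero for a suitable real $\Delta$ with one nonzero entry and for small $\epsilon\ne0$.

Next, choose a real $\Delta'$ with $\eta^{\mathsf H}B\Delta'x=-\eta^{\mathsf H}x$. This is possible because $\eta^{\mathsf H}B\ne0$ and $\Delta'x$ can be any vector in $\mathbb C^m$. Under $K_\epsilon=K+\epsilon\Delta'$, the simple eigenvalue $j\omega$ moves to $\lambda_\epsilon=j\omega-\epsilon+O(\epsilon^2)$. Thus $K_\epsilon$ is stabilizing for small $\epsilon>0$.

Its state Gramian $X_\epsilon$ and left eigenvector $\eta_\epsilon\to\eta$ satisfy

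$$
\eta_\epsilon^{\mathsf H}X_\epsilon\eta_\epsilon=\frac{\eta_\epsilon^{\mathsf H}W\eta_\epsilon}{2|\operatorname{Re}\lambda_\epsilon|}\to\infty .
$$

Any limit point $\bar X$ of $X_\epsilon/\|X_\epsilon\|$ is therefore a nonzero positive semidefinite solution of $A_K\bar X+\bar XA_K^{\mathsf T}=0$. The only eigenvalues of $A_K$ that sum to zero are $\pm j\omega$. So $\bar X$ is a positive multiple of $\operatorname{Re}(xx^{\mathsf H})$.

Consequently, $Z_{\omega,v}$ is a limit of positive multiples of $Z_{K_\epsilon}(W)$. Statement 2 completes the proof. ∎

### C. Proof of Proposition 1

Let $\mathcal F$ be the projection of $\mathcal G$ to the variable $Z$. Put $v_i(\lambda)=\lambda^{o_i}$ with $o_i=\sum_{l<i}(\kappa_l+1)$. Then $z_\lambda=z(\lambda,v(\lambda))=(x,u)$ has the entries $1,\lambda,\dots,\lambda^{N-1}$, and $x\ne0$.

For $\lambda<0$, pole placement on the quotient by $\mathbb Rx$ gives a stabilizing $K$ with $Kx=u$. Then $z_\lambda z_\lambda^{\mathsf T}=Z_K(-2\lambda xx^{\mathsf T})$ is a limit of Gramians $Z_K(W)$ with $W\succ0$. By Lemma 3, $z_\lambda z_\lambda^{\mathsf T}\in\mathcal F^{**}$.

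For $\lambda_0<0$, define $\ell$ by $\ell^{\mathsf T}z_\lambda=(\lambda-\lambda_0)^{N-1}$. We claim that $\ell\ell^{\mathsf T}\in\mathcal F^*$.

All entries of $\ell$ are positive, so $\ell^{\mathsf T}w=0$ can be solved for $u_1$. This leaves a plant with $m-1$ inputs. For $\operatorname{Re}\lambda\ge0$, the matrix $[A-\lambda I\ \ B]$ has full row rank and annihilates $z_\lambda$, while $\ell^{\mathsf T}z_\lambda\ne0$. Appending the row $\ell^{\mathsf T}$ thus preserves full row rank. By the Hautus test, the reduced plant is stabilizable (stable, if $m=1$).

Hence some stabilizing $K$ satisfies $Z_K(W)\ell=0$ for all $W$. For $W\succeq0$, this gives $0\le J^\star(\ell\ell^{\mathsf T}+\epsilon I,W)\le\epsilon\operatorname{Tr}Z_K(W)$. Therefore $P^\star(\ell\ell^{\mathsf T}+\epsilon I)\to0$ as $\epsilon\downarrow0$.

For $M\succ0$, the linear function $\langle M,Z\rangle-\langle P^\star(M),W\rangle$ has infimum zero on each slice of $\mathcal G$ with $W\succ0$. It is nonnegative on all of $\mathcal G$. Indeed, a point with a negative value could be mixed, with a small fixed weight, with a nearly optimal point of the slice $W=I$. That would give a negative value on a slice with $W\succ0$. Taking $M=\ell\ell^{\mathsf T}+\epsilon I$ and $\epsilon\downarrow0$ proves the claim.

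Apply Lemma 2 to $\mathcal C=\mathcal F^*$ and the pairing $\langle z_\lambda z_\lambda^{\mathsf T},\ell\ell^{\mathsf T}\rangle=(\lambda-\lambda_0)^{2(N-1)}$. Lemma 4 gives block size at least $N$. ∎

### D. Proof of Proposition 2

Here we work in the original time domain. Letting $Q\to0$ shows that $\rho\ge0$ on $\mathcal F$. Replace $Q$ by $Q/\epsilon$, multiply by $\epsilon$, and take the infimum over $\epsilon>0$. By (1),

$$
\inf_{(X,\rho)\in\mathcal F}\langle Q,X\rangle=\inf_{X\in\mathcal X}\langle Q,X\rangle\quad(Q\succ0),\qquad\mathcal X=\{E_0ZE_0^{\mathsf T}:Z\in\mathcal Z_W\}.\tag{14}
$$

Choose state coordinates with $B=\begin{bmatrix}0\\B_2\end{bmatrix}$, where $B_2$ has full row rank, and partition $A$ and $W$ accordingly. The reduced plant $(A_{11},A_{12})$ is controllable with index $\kappa-1$. It has at least two states, and its numbers of states and inputs sum to $n$. Denote its operator by $\mathcal A'$ and its Gramian sets by $\mathcal Z'_{W'}$. The upper-left block of $\mathcal A(Z)+W=0$ reads $\mathcal A'(X)+W_{11}=0$.

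In CT, this gives $\mathcal X\subset\mathcal Z'_{W_{11}}$. Conversely, let $X\succ0$ belong to $\mathcal Z'_{W_{11}}$. The matrix $AX+XA^{\mathsf T}+W$ has zero upper-left block, so it equals $-BY-Y^{\mathsf T}B^{\mathsf T}$ for some $Y$. Then

$$
\begin{bmatrix}X&Y^{\mathsf T}\\Y&YX^{-1}Y^{\mathsf T}\end{bmatrix}\in\mathcal Z_W .
$$

Such $X$ are dense in $\mathcal Z'_{W_{11}}$, because $\mathcal Z'_0$ contains a positive definite matrix. Hence $\overline{\mathcal X}=\mathcal Z'_{W_{11}}$.

In DT, every $X\in\mathcal X$ satisfies $X\succeq W$. So $X-W\in\mathcal Z'_{W'}$ with $W'=(AWA^{\mathsf T})_{11}$. We have $W'\succ0$, since $[A_{11}\ A_{12}]$ has full row rank.

Conversely, let $X-W\in\mathcal Z'_{W'}$. The upper block rows of $AX^{1/2}$ and $(X-W)^{1/2}$ have the same Gram matrix. Hence $(X-W)^{1/2}O=AX^{1/2}+BY$ for some orthogonal $O$ and some $Y$. Then

$$
\begin{bmatrix}X^{1/2}\\Y\end{bmatrix}\begin{bmatrix}X^{1/2}\\Y\end{bmatrix}^{\mathsf T}\in\mathcal Z_W ,
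$$

and so $\mathcal X=W+\mathcal Z'_{W'}$.

By (14), the projection of $\mathcal F$ to $X$, translated by $-W$ in DT, is an exact formulation for the reduced plant. Theorem 1 gives block size at least $n-\lceil(\kappa-1)/2\rceil=n-\lfloor\kappa/2\rfloor$. ∎

### E. Details of Example 1

Theorem 1 gives $3\le\sigma(W)\le4$. For $x_0=(1,0,0)$, (5) gives $\operatorname{rank}\Theta_W=1$, so Lemma 1 yields $\sigma(W)=3$.

Let $x_0=(0,1,0)$, and suppose an exact $\mathcal F$ has block size three. Lemmas 2 and 3 give

$$
\ell^{\mathsf T}Z\ell=\sum_i\big(f_i(Z)^{\mathsf T}g_i(\ell)\big)^2\qquad(Z\in\overline{\mathcal F},\ \ell\in\mathbb R^5),
$$

with $f_i,g_i$ valued in $\mathbb R^3$. Fix $\ell$ with a nonzero $u_2$-entry, near which each $g_i$ is smooth and either identically zero or nowhere zero.

If $Z\ell=0$, then $f_i(Z)\perp g_i(\ell)$. Expanding to second order in $\ell$ gives $Z=\sum_ia_ia_i^{\mathsf T}$ with $a_i=\mathrm dg_i(\ell)^{\mathsf T}f_i(Z)$. Each $a_i$ thus lies in a subspace of dimension at most two that does not depend on $Z$.

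For $\tau>0$, choose the feedback for $u_1$ with characteristic polynomial $(s+\tau)^3$. Choose the feedback for $u_2$ so that $Z_K(W)\ell=0$. By Lemma 3, the Gramian $Y_\tau$ of $(y,\dot y,\ddot y,u_1)$ is a sum of rank-one matrices with ranges in finitely many planes $U_i\subset\mathbb R^4$, which do not depend on $\tau$.

Rescaling time gives $Y_\tau=\tau^{-3}D_\tau Y_1D_\tau$ with $D_\tau=\operatorname{diag}(1,\tau,\tau^2,\tau^3)$. So $Y_1=\sum_ib_ib_i^{\mathsf T}$ with bounded vectors $b_i\in D_\tau^{-1}U_i$. An echelon basis of $U_i$ shows that $D_\tau^{-1}U_i$ tends to a coordinate plane as $\tau\to\infty$. Passing to the limit, we may assume that each $b_i$ has at most two nonzero entries.

It follows that changing the signs of the entries $(0,3)$ and $(3,0)$ of $Y_1$ gives a matrix $\widehat Y\succeq0$. However, $Y_1a=0$ for $a=(1,3,3,1)^{\mathsf T}$, and $(Y_1)_{03}=1/2$ by (5). Hence $a^{\mathsf T}\widehat Ya=-2$, a contradiction. Therefore $\sigma(W)=4$. ∎
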